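# AN INVERSE THEOREM FOR THE ENTROPY POWER INEQUALITY AND THE DISCRIMINATING POWER OF ENTROPY CONTRASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropy contrasts for blind source separation discriminate only to the extent that the entropy power inequality is strict. We determine the size of the deficit in this inequality for independent random vectors with finite covariance and entropy. It is comparable to the least cost, in side information plus relative entropy, of making both vectors Gaussian with a common covariance. For fixed weights, the two quantities agree up to a factor of order $1+\log L$, where $L$ is the largest eigenvalue of the product of the covariance and Fisher information matrices of one of the vectors. The constants do not depend on the dimension, the deficit need not be small, and the logarithm cannot be removed. A mean square version, with a logarithmic loss, needs no assumption on the Fisher information. For stationary processes with finite variance and entropy rate, equality holds exactly when they are Gaussian with proportional autocovariances, up to independent additive processes of zero entropy. The results are applied to instantaneous mixtures.

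## 1. INTRODUCTION

In blind source separation one observes $\mathbf X(t)=\mathbf{AS}(t)$, where $\mathbf A$ is an unknown invertible matrix and the $K$ components of $\mathbf S(\cdot)$ are independent stationary processes. One looks for $\mathbf B$ such that $\mathbf Y(t)=\mathbf{BX}(t)$ restores the sources up to order and scale. A contrast is a criterion which is minimal at such a $\mathbf B$, and it is discriminating if it has no other minimizer [1].

Pham [2] showed that each superadditive scale functional, in the sense of Huber [3], yields a contrast. He applied such functionals to blocks $Y_k(1:m)=[Y_k(1)\cdots Y_k(m)]^{\rm T}$ in order to use temporal dependence. His leading example is

$$C_m(\mathbf B)=\frac1m\sum_{k=1}^K h[Y_k(1:m)]-\log|\det\mathbf B|,\tag{1}$$

where $h$ is the differential entropy. Superadditivity is here the entropy power inequality (EPI) of Shannon, Stam and Blachman [4], and discrimination follows from its equality case. Because of the factor $1/m$, this argument says nothing about long intervals or about the entropy rate. For these one must know which $m$-dimensional distributions have a deficit that is small *compared with $m$*, although it may be large in absolute terms.

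This work answers the question by an inverse theorem for the EPI. Under finite covariance and entropy, and up to a factor logarithmic in the Cramér–Rao ratio $L$ of one of the two vectors, the deficit is equivalent to an explicit distance from Gaussian vectors shifted by variables of low information. We also find the equality case for entropy rates.

Stability of the EPI has been studied extensively. Qualitative results in a fixed dimension are due to Carlen and Soffer [5], and more recently to Gavalakis and Kontoyiannis [6] and, without moment conditions, to El Fartass, Gavalakis and Kontoyiannis [7]. Linear bounds under a Poincaré inequality were obtained on the line by Ball, Barthe and Naor [8] (see also [9]), and for log-concave vectors by Ball and Nguyen [10]. The dimension-free bounds of Courtade, Fathi and Pananjady [11] and of Eldan and Mikulincer [12] also require log-concavity, and [11] shows that a small deficit does not in general force Wasserstein closeness to a Gaussian law. Closest in spirit is the work of Eldan, Lehec and Shenfeld [13]. They approximate near extremizers of the Gaussian logarithmic Sobolev inequality by Gaussian mixtures, with a bound depending on the dimension. Our main theorem assumes neither log-concavity nor a Poincaré inequality.

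We consider theoretical contrasts for instantaneous mixtures. Their estimation and the convolutive problem of [2] are not treated, and numerical constants are not optimized.

## 2. THE DEFICIT FOR RANDOM VECTORS

A random vector in $\mathbb R^m$ is called *regular* if its covariance and its entropy are finite. We write $I(\cdot\,;\cdot)$ for mutual information, $D(\cdot\|\cdot)$ for relative entropy, $\mathbf I$ for the identity matrix and $\preceq$ for the order on symmetric matrices. The letters $Z,Z',Z_1,\dots$ denote standard Gaussian vectors, independent of the other variables unless defined from them. The score $\psi_X$ is minus the gradient of the log density of $X$, and $\mathbf J(X)=\operatorname{cov}\psi_X(X)$.

### 2.1. The inverse theorem

Let $0<\lambda<1$ and $\bar\lambda=1-\lambda$. For independent regular $X$ and $Y$, the EPI is equivalent to the nonnegativity of the deficits

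$$\delta_\lambda(X,Y)=h(\sqrt\lambda X+\sqrt{\bar\lambda}\,Y)-\lambda h(X)-\bar\lambda h(Y).$$

For a positive definite $\boldsymbol\Sigma$ and a random $m$-vector $U$ defined jointly with $X$, put

$$k_{\boldsymbol\Sigma}(X,U)=I(X;U)+{\rm E}\,D[P_{X|U}\,\|\,N(U,\boldsymbol\Sigma)].$$

This is small when $U$ carries little information about $X$ and yet, given $U$, the vector $X-U$ is nearly Gaussian. Define

$$d(X,Y)=\inf_{\boldsymbol\Sigma,U,V}\,[k_{\boldsymbol\Sigma}(X,U)+k_{\boldsymbol\Sigma}(Y,V)].$$

Finally, let $L(X)\ge1$ be the largest eigenvalue of $\operatorname{cov}(X)\mathbf J(X)$, with $L(X)=\infty$ if the Fisher information is not finite. The quantities $\delta_\lambda$, $d$ and $L$ are unchanged when the same invertible matrix is applied to $X$ and $Y$.

**Theorem 2.1** *Let $X$ and $Y$ be independent regular vectors of any dimension, and let $\delta=\delta_\lambda(X,Y)$. Then*

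$$\delta\le\max(\lambda,\bar\lambda)\,d(X,Y).\tag{2}$$

*Conversely, if $L(X)<\infty$, there exist $\boldsymbol\Sigma\preceq\operatorname{cov}(X)$, $U$ and $V$ such that*

$$k_{\boldsymbol\Sigma}(X,U)+k_{\boldsymbol\Sigma}(Y,V)\le400\,[1+\log L(X)]\,\frac{\delta}{\lambda\bar\lambda}.\tag{3}$$

*If $\delta\le\lambda\bar\lambda/128$, the same holds with $540$ in place of $400[1+\log L(X)]$, even when $L(X)=\infty$.*

Nothing beyond regularity is required of $Y$. The Fisher information of $X$ can also be dispensed with if the error is measured in mean square.

**Proposition 2.2** *Let $X$ and $Y$ be independent and regular, in coordinates where $\operatorname{cov}(X)\preceq\mathbf I$. Suppose that $\delta_\lambda(X,Y)\le\lambda\bar\lambda\,\varepsilon m$ with $0<\varepsilon\le1$. Then, on an enlarged probability space, there are vectors $U,V$ and identically distributed Gaussian vectors $G,G'$, with $G$ independent of $U$ and $G'$ of $V$, such that*

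$$I(X;U)+I(Y;V)+{\rm E}|X-U-G|^2+{\rm E}|Y-V-G'|^2\le c\,m\,\varepsilon\log(e/\varepsilon),$$

*where $c$ is an absolute constant.*

Under a Poincaré inequality no side information is needed. The proof then gives a bound of the type of [8, 10] in all dimensions, without log-concavity.

**Proposition 2.3** *Let $X$ and $Y$ be independent and regular. Suppose that $\operatorname{cov}(X)=\mathbf I$ and $\operatorname{var}f(X)\le P\,{\rm E}|\nabla f(X)|^2$ for all smooth $f$. Then*

$$\delta_\lambda(X,Y)\ge\frac{\lambda\bar\lambda}{8(1+2P)}\,[h(Z)-h(X)].$$

**Examples**

In the first two examples $m=1$, $\lambda=1/2$ and $Y$ is an independent copy of $X$.

- 1: *Side information is necessary, even for bounded $L$* (compare [11, 13]). Let $X=p^{-1/2}T+Z$, with $T$ Bernoulli of parameter $p$ and discrete entropy $H(T)$. Then $L(X)\le2$, and (2) gives $\delta\le H(T)$, which tends to 0 with $p$. But the relative entropy of $X$ to any Gaussian law is at least $\frac12\log(2-p)-H(T)$.

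- 2: *The logarithm is necessary.* Let $X=nT+Z$, with $T$ uniform on $\{1,\dots,n\}$ and $n\ge2$, so that $L(X)\le n^4$. For $1\le\sigma\le n$, the variable $T$ is determined by $nT+\sigma Z$ and the integer part of $Z$. Hence $h(nT+\sigma Z)=\log(n\sigma)+O(1)$. A sum of two copies of $T$ takes fewer than $2n$ values, so $\delta=O(1)$. Now take any $\sigma>0$ and let $\sigma'$ be the nearest point of $[1,n]$. Then $h(X+\sigma Z')\ge\log\max(n\sigma',\sigma)-O(1)$. Inequality (13) below, applied to $X$ and $\sigma Z'$ with $V=0$, gives for every $U$
$$k_{\sigma^2}(X,U)\ge2\log\max(n\sigma',\sigma)-\log(n\sigma)-O(1)\ge\log n-O(1).$$
Thus $d(X,Y)\ge2\log n-O(1)\ge\frac12\log L(X)-O(1)$.

- 3: *The factor $\lambda\bar\lambda$ has the right order.* For two fixed Gaussian variables with different variances, $\delta_\lambda$ is of order $\lambda\bar\lambda$, whereas $d$ is positive and does not depend on $\lambda$.

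The rest of this section proves the three results.

### 2.2. Fisher information under added noise

For regular $X$ and $s>0$, let $X_s=X+\sqrt sZ$ and

$$\mathbf F_X(s)=s\mathbf J(X_s),\qquad \mathbf R_X(s)={\rm E}\big\{[s\nabla\psi_{X_s}(X_s)-\mathbf F_X(s)]^2\big\}.$$

We use the following known facts.

(a) One has $\sqrt s\,\psi_{X_s}(X_s)={\rm E}(Z|X_s)$, so that $0\prec\mathbf F_X(s)\preceq\mathbf I$. The matrix $s\nabla\psi_{X_s}(X_s)=\mathbf I-\operatorname{cov}(Z|X_s)$ has mean $\mathbf F_X(s)$ and moments of all orders.

(b) One has $\mathbf J(X)^{-1}\preceq\operatorname{cov}(X)$. For independent vectors, $\mathbf J(X+Y)\preceq\mathbf J(X)$ and $\mathbf J(X+Y)^{-1}\succeq\mathbf J(X)^{-1}+\mathbf J(Y)^{-1}$, whenever the right sides are defined [14].

(c) De Bruijn's identity reads $s\,dh(X_s)/ds=\frac12\operatorname{tr}\mathbf F_X(s)$. Further, $h(X_s)\to h(X)$ as $s\to0$, and $h(X_s)-h(\sqrt sZ)\to0$ as $s\to\infty$ [5].

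(d) One has $d\mathbf J(X_s)/ds=-{\rm E}\{[\nabla\psi_{X_s}(X_s)]^2\}$ [15]. Equivalently, $s\,d\mathbf F_X/ds=\mathbf F_X-\mathbf F_X^2-\mathbf R_X$.

For a standard Gaussian vector, $\mathbf R=0$ and $\mathbf F=r\mathbf I$, where $r=s/(1+s)$. Put $\boldsymbol\Gamma_X=\mathbf F_X-r\mathbf I$. Since $s\,dr/ds=r(1-r)$, fact (d) gives

$$s\frac{d\boldsymbol\Gamma_X}{ds}=(1-2r)\boldsymbol\Gamma_X-\boldsymbol\Gamma_X^2-\mathbf R_X,\qquad s\frac d{ds}\frac{\boldsymbol\Gamma_X}{r(1-r)}=-\frac{\boldsymbol\Gamma_X^2+\mathbf R_X}{r(1-r)}.\tag{4}$$

Define

$$\mathcal R(X)=\int_0^\infty\operatorname{tr}\mathbf R_X(s)\frac{ds}s,\qquad\mathcal G(X)=\int_0^\infty\operatorname{tr}\boldsymbol\Gamma_X^2(s)\frac{ds}s.$$

We shall bound $\mathcal R$ by the deficit, then $\mathcal G$ by $\mathcal R$ in suitable coordinates, and finally $k_{\mathbf I}$ by $\mathcal R+\mathcal G$.

### 2.3. Bounding $\mathcal R$ by the deficit

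**Lemma 2.4** *For independent regular $X$ and $Y$, with $\delta=\delta_\lambda(X,Y)$,*

$$\max[\mathcal R(X),\mathcal R(Y)]\le\frac{16\,\delta}{\lambda\bar\lambda},\qquad\int_0^\infty\operatorname{tr}[(\mathbf F_X-\mathbf F_Y)^2]\frac{ds}s\le\frac{2\delta}{\lambda\bar\lambda}.$$

The idea is that a small deficit allows the score of $X_s$, up to a linear term, to be recovered after still more noise has been added. The Hermite expansion in the first step goes back to Brown [16].

*Proof.* Let $W=\sqrt\lambda X+\sqrt{\bar\lambda}Y$ and $\Delta(s)=\operatorname{tr}(\lambda\mathbf F_X+\bar\lambda\mathbf F_Y-\mathbf F_W)(s)$. By (c),

$$\delta=\frac12\int_0^\infty\Delta(s)\frac{ds}s.\tag{5}$$

We claim that for every $s$

$$\lambda\bar\lambda\operatorname{tr}\{[\mathbf F_X(s)-\mathbf F_Y(s)]^2\}\le\Delta(s),\qquad\int_1^{1+\bar\lambda}\operatorname{tr}\mathbf R_X(\sigma s)\,d\sigma\le\frac{8\Delta(s)}\lambda.\tag{6}$$

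Integrating against $ds/s$, and exchanging the roles of $X$ and $Y$, then proves the lemma. By scaling it suffices to treat $s=1$. Write $\Delta=\Delta(1)$, and $\|\cdot\|$ for the $L^2$ norm.

Let $X'=X+Z_1$, $Y'=Y+Z_2$, $Z=\sqrt\lambda Z_1+\sqrt{\bar\lambda}Z_2$ and $W'=W+Z$. By (a), the scores of $X'$, $Y'$ and $W'$ are

$$f={\rm E}(Z_1|X'),\qquad g={\rm E}(Z_2|Y'),\qquad\phi={\rm E}(\sqrt\lambda f+\sqrt{\bar\lambda}g\,|\,W').$$

Hence $\xi=\sqrt\lambda f+\sqrt{\bar\lambda}g-\phi$ satisfies $\|\xi\|^2=\Delta$. The standard Gaussian vector $\sqrt{\bar\lambda}Z_1-\sqrt\lambda Z_2$ is independent of $W'$, so its cross covariance with $\xi$ is $\sqrt{\lambda\bar\lambda}\,[\mathbf F_X(1)-\mathbf F_Y(1)]$. Bessel's inequality gives the first part of (6).

*Step 1: ${\rm E}(g|Z_2)$ is nearly linear.* The conditional expectations of $f$, $g$ and $\phi$ given $(Z_1,Z_2)$ are functions of $Z_1$, $Z_2$ and $Z$ respectively. Let $f_n,g_n,\phi_n$ be the Hermite components of degree $n$ of these functions. The vectors

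$$\xi_n=\sqrt\lambda f_n(Z_1)+\sqrt{\bar\lambda}g_n(Z_2)-\phi_n(Z)$$

are orthogonal, and $\sum_n\|\xi_n\|^2\le\Delta$.

Let $n\ge2$. By Mehler's formula, $\phi_n(Z)$ equals $\lambda^{n/2}\phi_n(Z_1)+\bar\lambda^{n/2}\phi_n(Z_2)$ plus a remainder orthogonal to all functions of $Z_1$ alone or of $Z_2$ alone. This remainder has squared norm $(1-\lambda^n-\bar\lambda^n)\|\phi_n\|^2\ge2\lambda\bar\lambda\|\phi_n\|^2$. Therefore

$$\|\xi_n\|^2\ge\|\sqrt{\bar\lambda}g_n-\bar\lambda^{n/2}\phi_n\|^2+2\lambda\bar\lambda\|\phi_n\|^2.$$

The triangle and Cauchy–Schwarz inequalities give

$$\bar\lambda\|g_n\|^2\le\Big(1+\frac{\bar\lambda}{2\lambda}\Big)\|\xi_n\|^2\le\frac{\|\xi_n\|^2}\lambda,\qquad n\ge2.\tag{7}$$

Also $g_0=0$ and $g_1(z)=\mathbf Tz$, where $\mathbf T=\mathbf F_Y(1)$.

*Step 2: moving part of the noise from $Y$ to $X$.* Write $Z_2=\sqrt\lambda Z_3+\sqrt{\bar\lambda}Z_4$ and put $X''=X'+\sqrt{\bar\lambda}Z_3$. Then

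$$W'=\sqrt\lambda X''+\sqrt{\bar\lambda}\,(Y+\sqrt{\bar\lambda}Z_4),$$

so ${\rm E}(\phi|X',Z_3)$ is a function $\chi(X'')$. By Mehler's formula again,

$${\rm E}(\xi|X',Z_3)=\sqrt\lambda\,\zeta-\chi(X'')+\sqrt{\bar\lambda}\sum_{n\ge2}\lambda^{n/2}g_n(Z_3),\qquad\zeta=f+\sqrt{\bar\lambda}\,\mathbf TZ_3.$$

The left side has norm at most $\sqrt\Delta$. By (7), the last term has norm at most $\sqrt{\lambda\Delta}$. Consequently

$$\|\zeta-{\rm E}(\zeta|X'')\|^2\le(1+\sqrt\lambda)^2\Delta/\lambda\le2(1+\lambda)\Delta/\lambda.\tag{8}$$

*Step 3: comparison with the Gaussian evolution.* For $\sigma\ge1$ put

$$\mathbf J_\sigma=\mathbf J(X_\sigma),\qquad\hat{\mathbf J}_\sigma=[\mathbf J_1^{-1}+(\sigma-1)\mathbf I]^{-1},\qquad\mathbf N_\sigma=\hat{\mathbf J}_\sigma-\mathbf J_\sigma.$$

By (a) and (b), $\mathbf J_\sigma\preceq\hat{\mathbf J}_\sigma\preceq\mathbf I/\sigma$. Let $\tau=1+\bar\lambda$ and $\mathbf M=\mathbf I+\bar\lambda\mathbf T$. The vector $X''$ has the law of $X_\tau$. If $\psi$ is its score, (a) gives ${\rm E}(f|X'')=\psi$ and ${\rm E}(Z_3|X'')=\sqrt{\bar\lambda}\psi$. Thus ${\rm E}(\zeta|X'')=\mathbf M\psi$, and the left side of (8) is the trace of

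$$\mathbf J_1+\bar\lambda\mathbf T^2-\mathbf M\mathbf J_\tau\mathbf M=\bar\lambda(\mathbf T-\mathbf J_1)(\mathbf I+\bar\lambda\mathbf J_1)^{-1}(\mathbf T-\mathbf J_1)+\mathbf M\mathbf N_\tau\mathbf M.$$

This identity follows by expansion, using $\mathbf I-\bar\lambda\hat{\mathbf J}_\tau=(\mathbf I+\bar\lambda\mathbf J_1)^{-1}$. Since $\mathbf M^2\succeq\mathbf I$ and $\mathbf N_\tau\succeq0$, we get $\operatorname{tr}\mathbf N_\tau\le2(1+\lambda)\Delta/\lambda$.

On the other hand, (d) gives

$$\frac d{d\sigma}\operatorname{tr}\mathbf N_\sigma=-\operatorname{tr}[\mathbf N_\sigma(\hat{\mathbf J}_\sigma+\mathbf J_\sigma)]+\frac{\operatorname{tr}\mathbf R_X(\sigma)}{\sigma^2}\ge-\frac2\sigma\operatorname{tr}\mathbf N_\sigma+\frac{\operatorname{tr}\mathbf R_X(\sigma)}{\sigma^2}.$$

As $\mathbf N_1=0$, it follows that $\int_1^\tau\operatorname{tr}\mathbf R_X(\sigma)\,d\sigma\le\tau^2\operatorname{tr}\mathbf N_\tau$. Finally $\tau^2(1+\lambda)=4-3\lambda^2+\lambda^3\le4$, which proves the second part of (6). ∎

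### 2.4. Choice of the covariance

Example 1 shows that $\boldsymbol\Sigma$ cannot be taken equal to $\operatorname{cov}(X)$. We choose it by a fixed point equation instead.

**Lemma 2.5** *For regular $X$ there is a positive definite $\boldsymbol\Sigma\preceq\operatorname{cov}(X)$ such that $\mathbf J(X+\boldsymbol\Sigma^{1/2}Z)=(2\boldsymbol\Sigma)^{-1}$. In coordinates where $\boldsymbol\Sigma=\mathbf I$, one has $\mathcal G(X)\le2[1+\log L(X)]\mathcal R(X)$ if $L(X)<\infty$, and $\mathcal G(X)\le3\mathcal R(X)$ if $\mathcal R(X)\le1/8$.*

*Proof.* By (b), the map $\Phi(\boldsymbol\Sigma)=\frac12\mathbf J(X+\boldsymbol\Sigma^{1/2}Z)^{-1}$ is increasing and $\Phi(\operatorname{cov}X)\preceq\operatorname{cov}X$. By (c), $\int_0^1\operatorname{tr}\mathbf F_X\,ds/s$ is finite. Hence there is $s>0$ with $s\mathbf I\preceq\operatorname{cov}X$ and $\mathbf F_X(s)\preceq\mathbf I/2$, that is, $\Phi(s\mathbf I)\succeq s\mathbf I$.

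The iterates of $\Phi$ started at $\operatorname{cov}X$ therefore decrease to some $\boldsymbol\Sigma\succeq s\mathbf I$. For every $\sigma>1$ they eventually lie between $\boldsymbol\Sigma$ and $\sigma\boldsymbol\Sigma$. Since $\Phi(\sigma\boldsymbol\Sigma)$ is continuous in $\sigma$ by (d), we get $\Phi(\boldsymbol\Sigma)=\boldsymbol\Sigma$.

Now let $\boldsymbol\Sigma=\mathbf I$, so that $\boldsymbol\Gamma_X(1)=0$. By the second equation in (4), $\boldsymbol\Gamma_X(s)\succeq0$ for $s\le1$ and $\boldsymbol\Gamma_X(s)\preceq0$ for $s\ge1$. We treat the two half lines together. For $u\ge0$, put $\rho=1/(1+e^{-u})$ and let $(\mathbf H(u),\mathbf R(u))$ be either $(-\boldsymbol\Gamma_X,\mathbf R_X)(e^u)$ or $(\boldsymbol\Gamma_X,\mathbf R_X)(e^{-u})$. In both cases (4) and (a) give

$$\frac{d\mathbf H}{du}=(1-2\rho)\mathbf H+\mathbf H^2+\mathbf R,\qquad0\preceq\mathbf H\preceq\rho\mathbf I,\qquad\mathbf H(0)=0.\tag{9}$$

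Let $\alpha=\operatorname{tr}\mathbf H$ and $v(u)=\int_0^u\operatorname{tr}\mathbf R$. Then $\alpha'\le(1-\rho)\alpha+v'$. As $\int_0^\infty(1-\rho)\,du=\log2$, Gronwall's lemma yields

$$\alpha(u)\le2v(u).\tag{10}$$

Suppose that $L=L(X)<\infty$. The fixed point equation and (b) give $\mathbf J(X)^{-1}\preceq\mathbf I\preceq\operatorname{cov}X$. By the definition of $L$, both $\mathbf J(X)$ and $\operatorname{cov}X$ are then at most $L\mathbf I$. Using (b) again, $\mathbf F_X(s)\preceq Ls\mathbf I$ and $\mathbf I-\mathbf F_X(s)\preceq(L/s)\mathbf I$. Thus $\mathbf H\preceq\min(1,Le^{-u})\mathbf I$, and by (10)

$$\int_0^\infty\operatorname{tr}\mathbf H^2du\le2v(\infty)\int_0^\infty\min(1,Le^{-u})\,du=2(1+\log L)\,v(\infty).$$

Suppose instead that $\mathcal R(X)\le1/8$. Then $\mathbf H\preceq\mathbf I/4$ by (10), so the integral of $\operatorname{tr}\mathbf H^2$ over $[0,\log3]$ is at most $v(\infty)$. For $u\ge\log3$ we have $1-2\rho\le-1/2$, and (9) gives $\alpha'\le-\operatorname{tr}\mathbf H^2+v'$. The remaining integral is thus at most $\alpha(\log3)+v(\infty)-v(\log3)\le2v(\infty)$.

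The values of $v(\infty)$ for the two half lines add up to $\mathcal R(X)$, which proves both bounds. ∎

### 2.5. Construction of the side information

**Lemma 2.6** *For every regular $X$ there is a vector $U$ such that*

$$k_{\mathbf I}(X,U)\le6\,\delta_{1/2}(X,Z)\le3[\mathcal G(X)+\mathcal R(X)].$$

We split the law of $X$ optimally into components which have a spectral gap. Optimizing over auxiliary variables is a standard device of information theory, and its link with maximal correlation is explained in [17]. The use of a penalized minimizer is also inspired by [18]. The way the gap is exploited is close to [19, 20].

The squared maximal correlation of a pair $(S,T)$ is the supremum of $\operatorname{var}{\rm E}[f(S)|T]/\operatorname{var}f(S)$. It does not increase when $S$ and $T$ are replaced by functions of them, and it equals $1/2$ for $(Z',Z'+Z)$. For two independent pairs taken together, it is the larger of their two values [21].

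*Proof. Step 1: the second inequality.* Let $\varphi(r)=h(\sqrt{1-r}X+\sqrt rZ)-h(Z)$. By (c), $\varphi$ is continuous on $[0,1]$ and $\varphi'=\operatorname{tr}\boldsymbol\Gamma_X/[2r(1-r)]$. By (4) it is concave, and

$$\delta_{1/2}(X,Z)=\varphi(\tfrac12)-\frac{\varphi(0)+\varphi(1)}2=-\frac12\int_0^1\min(r,1-r)\,d\varphi'(r)=\frac14\int_0^\infty\frac{\operatorname{tr}(\boldsymbol\Gamma_X^2+\mathbf R_X)}{\max(r,1-r)}\frac{ds}s.$$

This is at most $\frac12[\mathcal G(X)+\mathcal R(X)]$.

*Step 2: laws with a gap.* Suppose that $S$ is regular and that $(S,S+Z)$ has squared maximal correlation at most $2/3$. We show that

$$\delta_{1/2}(S,Z)\ge\tfrac16D[P_S\|N({\rm E}S,\mathbf I)].\tag{11}$$

Assume ${\rm E}S=0$. Let $S^q=\sqrt qS+\sqrt{1-q}Z'$, let $D(q)$ be its relative entropy to $N(0,\mathbf I)$, and for $q<1$ let $\eta_q=S^q-\psi_{S^q}(S^q)$. De Bruijn's identity takes the form $D(q)=\int_0^q\|\eta_p\|^2dp/(2p)$.

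Write $Z=\sqrt qZ_1+\sqrt{1-q}Z_2$. Then $T=(S^q+Z)/\sqrt2$ is a function of $(S+Z_1,Z'+Z_2)$, so $(S^q,T)$ has squared maximal correlation at most $2/3$. The vector $T$ has the law of $S^{q/2}$, and $\psi_T(T)={\rm E}[\psi_{S^q}(S^q)+Z\,|\,T]/\sqrt2$. Therefore

$$T-\psi_T(T)={\rm E}(\eta_q|T)/\sqrt2.$$

As $\eta_q$ is centered, $\|\eta_{q/2}\|^2\le\frac13\|\eta_q\|^2$. Integration gives $D(\frac12)\le\frac13D(1)$. Since $\delta_{1/2}(S,Z)=\frac12D(1)-D(\frac12)$, (11) follows.

*Step 3: an optimal decomposition.* Let $\mu$ be the law of $X$. Consider the probability measures $\pi$ on the space of laws on $\mathbb R^m$ such that $\int\nu\,d\pi(\nu)=\mu$. They form a weakly closed set. It is also tight, because the second moment of $\nu$ has a fixed finite mean and has weakly compact sublevel sets. Hence it is compact.

For $S$ with law $\nu$, put

$$\Psi(\nu)=I(S;S+Z)+\tfrac23D(\nu\|\mu).$$

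This is nonnegative and weakly lower semicontinuous, so $\int\Psi\,d\pi$ attains its minimum at some $\pi$. Let $\Theta$ have law $\pi$, and let $X$ have conditional law $\Theta$ given $\Theta$. The minimum equals

$$I(X;X+Z)-I(\Theta;X+Z)+\tfrac23I(\Theta;X).$$

Comparison with the point mass at $\mu$ shows that $I(\Theta;X)$ is finite and

$$I(\Theta;X+Z)\ge\tfrac23I(\Theta;X).\tag{12}$$

In particular, $\pi$-almost every $\nu$ is regular.

Let $f$ be continuous with compact support and let $0<2\varepsilon\sup|f|<1$. Split $\nu$ into the two laws $[1\pm\varepsilon(f-\int f\,d\nu)]\nu$, selected by a fair sign $B$. This changes the average of $\Psi$ by $\frac23I(B;S)-I(B;S+Z)$. The splitting may be performed on any Borel set of laws $\nu$, so by minimality this change is nonnegative $\pi$-almost everywhere. As $\varepsilon\to0$ it equals

$$\tfrac12\varepsilon^2\big\{\tfrac23\operatorname{var}f(S)-\operatorname{var}{\rm E}[f(S)|S+Z]\big\}+o(\varepsilon^2).$$

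Take $\varepsilon$ rational and $f$ in a countable uniformly dense family, which is dense in every $L^2(\nu)$. It follows that $\pi$-almost every $\nu$ satisfies the hypothesis of Step 2.

Conditioning on $\Theta$ and using (11) and (12),

$$\begin{aligned}\delta_{1/2}(X,Z)&=\int\delta_{1/2}(S,Z)\,d\pi(\nu)+I(\Theta;X+Z)-\tfrac12I(\Theta;X)\\&\ge\tfrac16\big\{{\rm E}D[\Theta\|N(U,\mathbf I)]+I(\Theta;X)\big\},\end{aligned}$$

where $U={\rm E}(X|\Theta)$. Conditioning on $U$ instead of $\Theta$ increases neither term, by convexity and data processing. ∎

### 2.6. Completion of the proofs

*Proof of Theorem 2.1.* For (2), take $\boldsymbol\Sigma,U,V$ of finite cost, with $(X,U)$ independent of $(Y,V)$, and choose coordinates in which $\boldsymbol\Sigma=\mathbf I$. Write $k_{\mathbf I}(X,U)=I_X+D_X$ for the two terms of the cost, and similarly for $Y$. Then

$$D_X=\tfrac12{\rm E}|X-U|^2+\tfrac m2\log2\pi-h(X)+I_X.$$

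For $W=\sqrt\lambda X+\sqrt{\bar\lambda}Y$ we have $h(W)\le I_X+I_Y+h(W|U,V)$. The Gaussian bound on the conditional entropy gives

$$h(W|U,V)\le\tfrac m2\log2\pi+\tfrac\lambda2{\rm E}|X-U|^2+\tfrac{\bar\lambda}2{\rm E}|Y-V|^2.$$

Hence

$$\delta\le\bar\lambda I_X+\lambda D_X+\lambda I_Y+\bar\lambda D_Y,\tag{13}$$

which implies (2).

For the converse, take $\boldsymbol\Sigma$ from Lemma 2.5, pass to coordinates in which $\boldsymbol\Sigma=\mathbf I$, and put $\delta^*=\delta/(\lambda\bar\lambda)$. By Lemma 2.4, $\mathcal R(X)$ and $\mathcal R(Y)$ are at most $16\delta^*$, and $\mathcal G(Y)\le2\mathcal G(X)+4\delta^*$. Lemma 2.6 then provides $U$ and $V$ with

$$k_{\mathbf I}(X,U)+k_{\mathbf I}(Y,V)\le108\,\delta^*+9\,\mathcal G(X).$$

By Lemma 2.5, $\mathcal G(X)\le32[1+\log L(X)]\delta^*$, which gives (3). If $\delta^*\le1/128$, then $\mathcal R(X)\le1/8$ and $\mathcal G(X)\le48\delta^*$, which gives the last assertion. ∎

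*Proof of Proposition 2.2.* Add independent noises to form $X_\varepsilon$ and $Y_\varepsilon$. By (5) the deficit does not increase, and $L(X_\varepsilon)\le2/\varepsilon$. Theorem 2.1 gives $\boldsymbol\Sigma\preceq2\mathbf I$, $U$ and $V$ of total cost at most $400[1+\log(2/\varepsilon)]\varepsilon m$. Take $U$ conditionally independent of $X$ given $X_\varepsilon$, so that $I(X;U)\le I(X_\varepsilon;U)$.

By Talagrand's inequality [22], a law $\nu$ can be coupled with $N(u,\boldsymbol\Sigma)$ with mean square distance at most $4D[\nu\|N(u,\boldsymbol\Sigma)]$ when $\boldsymbol\Sigma\preceq2\mathbf I$. Applying this conditionally on $U$ yields $G\sim N(0,\boldsymbol\Sigma)$, independent of $U$, with

$${\rm E}|X-U-G|^2\le2\varepsilon m+8\,{\rm E}D[P_{X_\varepsilon|U}\|N(U,\boldsymbol\Sigma)].$$

The same argument applies to $Y$. ∎

*Proof of Proposition 2.3.* Note that $P\ge1$, and that $X_s$ satisfies the Poincaré inequality with constant $P+s$. Apply it to each component of $\psi_{X_s}(x)-\mathbf J(X_s)x$. The cross covariance of $X_s$ with its score is $\mathbf I$. Summing over components and multiplying by $s^2$ therefore gives

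$$(1+s)\operatorname{tr}(\mathbf F_X\boldsymbol\Gamma_X)\le(P+s)\operatorname{tr}\mathbf R_X,$$

so that $\operatorname{tr}(\mathbf F_X\boldsymbol\Gamma_X)\le P\operatorname{tr}\mathbf R_X$. By (4),

$$\boldsymbol\Gamma_X=s\,d\boldsymbol\Gamma_X/ds+\mathbf R_X+2\mathbf F_X\boldsymbol\Gamma_X-\boldsymbol\Gamma_X^2.$$

By (a) and (b), $0\preceq\boldsymbol\Gamma_X\preceq\mathbf I/(1+s)$, so the derivative term makes a nonpositive contribution when the trace is integrated against $ds/s$. Using (c),

$$2[h(Z)-h(X)]=\int_0^\infty\operatorname{tr}\boldsymbol\Gamma_X\frac{ds}s\le(1+2P)\mathcal R(X).$$

Lemma 2.4 completes the proof. ∎

## 3. CONTRASTS FOR STATIONARY SOURCES

### 3.1. Contrasts based on a finite interval

Assume that the blocks $S_k(1:m)$ are regular. Absorbing scale factors into $\mathbf A$, we may give them a common entropy $h_0$. Put

$$\kappa_{kl}=\frac1m\,d[S_k(1:m),S_l(1:m)],\qquad L=\max_kL[S_k(1:m)].$$

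**Proposition 3.1** *Assume that $L<\infty$. For invertible $\mathbf B$, let $(g_{jk})$ be the matrix $\mathbf{BA}$ with its rows scaled to unit length. Then for all $k\ne l$,*

$$C_m(\mathbf B)-C_m(\mathbf A^{-1})\ge\frac{\kappa_{kl}}{400(1+\log L)}\sum_{j=1}^Kg_{jk}^2g_{jl}^2.$$

*If $\mathbf{BA}$ is the rotation by $\pi/4$ in the $(k,l)$ plane, the left side is at most $\kappa_{kl}$.*

*Proof.* The contrast is unchanged by scaling the rows of $\mathbf B$, so we take $\mathbf{BA}=(g_{jk})$. The left side is then

$$\frac1m\sum_j\{h[Y_j(1:m)]-h_0\}-\log|\det(g_{jk})|.\tag{14}$$

Every term is nonnegative, by the EPI and Hadamard's inequality.

Suppose that $g_{jk}g_{jl}\ne0$, and put $w=g_{jk}^2+g_{jl}^2\le1$ and $\lambda=g_{jk}^2/w$. Grouping sources $k$ and $l$ before applying the EPI gives

$$h[Y_j(1:m)]-h_0\ge w\,\delta_\lambda[\pm S_k(1:m),\pm S_l(1:m)].\tag{15}$$

The signs do not affect $d$, and $w\lambda\bar\lambda\ge g_{jk}^2g_{jl}^2$, so (3) yields the lower bound. For the rotation, (14) is the sum of two deficits $\delta_{1/2}$ divided by $m$, and (2) applies. ∎

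Thus $\kappa_{kl}$ determines, within a factor $800(1+\log L)$, the penalty for mixing sources $k$ and $l$ by this rotation. The factor is often bounded in $m$. Suppose that each source has a bounded spectral density and contains an independent additive white Gaussian noise. By (b), $L$ is then at most the largest ratio of the spectral density of a source to that of its noise, for every $m$.

### 3.2. The contrast based on the entropy rate

Let $h[X(\cdot)]=\lim h[X(1:m)]/m$ be the entropy rate. The limit is also an infimum. When the variance and the entropy rate are finite, the chain rule and the continuity of mutual information along increasing $\sigma$-fields give

$$h[X(1:m)\,|\,X(-\infty:0)]=m\,h[X(\cdot)].\tag{16}$$

A stationary process $U(\cdot)$ has *zero entropy* if, for every Borel function $q$ with finitely many values, the discrete entropy of $q[U(1)],\dots,q[U(m)]$ is $o(m)$.

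The next result needs no assumption on Fisher information or ergodicity.

**Theorem 3.2** *Let $X(\cdot)$ and $Y(\cdot)$ be independent real stationary processes with finite variances and entropy rates. Then*

$$e^{2h[(X+Y)(\cdot)]}=e^{2h[X(\cdot)]}+e^{2h[Y(\cdot)]}$$

*if and only if $X=U+G$ and $Y=V+G'$, where $G$ and $G'$ are stationary Gaussian processes with proportional autocovariances, and $U$ and $V$ are stationary processes of zero entropy, independent of $G$ and $G'$ respectively.*

*Proof.* Assume equality. Choose $\lambda/\bar\lambda$ equal to the ratio of the two entropy powers, and divide $X$ by $\sqrt\lambda$ and $Y$ by $\sqrt{\bar\lambda}$. Then $X$, $Y$ and $W=\sqrt\lambda X+\sqrt{\bar\lambda}Y$ have a common entropy rate $\bar h$. Let $X^-$ and $Y^-$ be the pasts up to time 0. By (16) and the EPI applied to conditional laws,

$$m\bar h\ge h[W(1:m)|X^-,Y^-]\ge\lambda h[X(1:m)|X^-]+\bar\lambda h[Y(1:m)|Y^-]=m\bar h.$$

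The two conditional laws are almost surely regular, and they have zero deficit. By the last part of Theorem 2.1 they are Gaussian with the same covariance. This covariance is a function of $X^-$ and also of the independent $Y^-$, so it is not random.

By stationarity, any fixed block of $X$ is conditionally Gaussian given $X(-\infty:-n)$, for large $n$. Its conditional covariance is not random and equals the one for $Y$. Let $n\to\infty$ and apply the reverse martingale theorem to the conditional means, covariances and characteristic functions. With

$$\mathcal T=\bigcap_n\sigma[X(-\infty:-n)],\qquad U(t)={\rm E}[X(t)|\mathcal T],$$

we find that $G=X-U$ is a stationary Gaussian process independent of $\mathcal T$. The process $G'$ obtained from $Y$ has the same law.

It remains to show that $U$, and likewise $V$, has zero entropy. By (16), $h[G(1:m)]=h[X(1:m)|\mathcal T]\ge m\bar h$. Hence

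$$I[U(1:m);X(1:m)]=h[X(1:m)]-h[G(1:m)]=o(m).$$

Fix a finitely valued $q$ and $\eta>0$. Since $U(t)$ is a function of the process $X$, there is $n$ such that the conditional entropy of $q[U(t)]$ given $X(t-n:t+n)$ is at most $\eta$. The entropy of $q[U(1)],\dots,q[U(m)]$ is therefore at most

$$m\eta+I[U(1-n:m+n);X(1-n:m+n)]=m\eta+o(m).$$

As $\eta$ is arbitrary, $U$ has zero entropy.

Conversely, let $U$ be a square integrable process of zero entropy, or a sum of two independent such processes. For any $\eta>0$ it is within mean square $\eta$ per sample of a finitely valued process with block entropy $o(m)$. For an independent white Gaussian noise $Z(\cdot)$ and $s>0$, this gives

$$I[U(1:m);(U+\sqrt sZ)(1:m)]\le o(m)+m\eta/(2s),$$

so the left side is $o(m)$. For an independent stationary Gaussian $G$, data processing then yields

$$h[G(\cdot)]\le h[(U+G)(\cdot)]\le h[(U+G+\sqrt sZ)(\cdot)]=h[(G+\sqrt sZ)(\cdot)].$$

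The right side tends to $h[G(\cdot)]$ as $s\to0$, since the entropy rate is an infimum over blocks. Thus $X$, $Y$ and $X+Y$ have the entropy rates of $G$, $G'$ and their independent sum, for which equality holds. ∎

**Proposition 3.3** *For sources with finite variances and entropy rates, the contrast $\lim_mC_m$ is discriminating for instantaneous mixtures if and only if no two sources have the form described in Theorem 3.2.*

*Proof.* Scale the sources to a common entropy rate. Then (14) and (15) hold with rates in place of normalized block entropies. If no pair has the stated form, Theorem 3.2 shows that a row with two nonzero entries contributes a positive term to (14). If some pair has this form, its rotation by $\pi/4$ makes (14) vanish. ∎

For example, take two independent sources, each the sum of a white Gaussian noise and an independent nonzero sinusoid with uniform random phase. They are not Gaussian, so every $C_m$ is discriminating by [2]. A sinusoid has zero entropy, so the limiting contrast is not.
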